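\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Ge}{\mathrm{Ge}}

\title{Weight Constraints on Quantified Sets:\\ When Bounded Treewidth is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency of answer-set programs with cardinality constraints is decidable in polynomial time on instances of bounded treewidth. The known meta-theorems do not apply directly to this problem, because stability places the constraints on quantified sets, and such constraints are NP-hard in general. We prove a meta-theorem for them. It concerns monadic second-order logic extended by local weight constraints, by nested least and greatest fixed points that may recurse through the constraints, and by one universally quantified element on which all fixed points may depend. For a fixed formula, bounded treewidth, and bounds in unary, solutions can be counted and optimized in polynomial time and enumerated with polynomial delay. This covers stable models, the well-founded semantics, and minimal abductive explanations for positive weight rules. It also settles an open question on enumerating minimal defensive alliances. A second quantified element leads to NP-hardness. For constraints outside recursion, we classify all quantifier prefixes, closed under Boolean operations, as polynomial or NP-hard.
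\end{abstract}

\section{Introduction}

Many problems of knowledge representation are tractable on instances of bounded treewidth for a common reason: they can be written in monadic second-order logic (MSO), so Courcelle's Theorem applies \cite{Courcelle,GPW}. This argument is lost once the input contains cardinality or weight constraints with unbounded numbers. Pichler, R\"ummele, Szeider, and Woltran \cite{PRSW} studied the situation for \emph{programs with weight constraints} (PWCs). They showed that consistency is NP-complete at treewidth~1 if numbers are written in binary. For unary numbers they proved W[1]-hardness, and they designed a dynamic program that takes polynomial time for each fixed treewidth.

Their algorithm is specific to stable models, and they explain why a general result was not available. Szeider's meta-theorem \cite{Szeider} admits cardinality constraints on the \emph{free} set variables of a formula, whereas the definition of stability constrains a \emph{quantified} set. The restriction cannot simply be dropped, as this leads to NP-hardness \cite{Szeider}. Pichler et al.\ close by proposing to treat further problems with weights and cardinalities, including costs and probabilities. Our aim is to do so with a single theorem, by finding out which constraints on quantified sets are tractable.

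In reasoning problems the quantified sets are rarely arbitrary. A stable model is compared with a least fixed point, and the well-founded model is given by nested fixed points. To see that an explanation $X$ is subset-minimal, one computes the consequences of $X\setminus\{p\}$ for each $p\in X$. The last example is the most demanding one. It involves unboundedly many fixed points, each with its own order of derivation, so a dynamic program cannot record an order and a vector of counters for each of them. We show that all these kinds of quantification are tractable, also in combination.

\paragraph{Main results of the paper.}
Let $n$ be the size of the input graph, $w$ its treewidth, and $k$ the largest bound of a constraint.

\smallskip
$\bullet$ \ We extend MSO by local weight constraints, nested monotone fixed points, and one universally quantified element, called the \emph{parameter}. The solutions of a formula $\Phi$ with fixed-point depth $d$ can be counted in time $(k+2)^{f(|\Phi|,w)}\cdot n^{d+O(1)}$ and enumerated with this delay (Theorem~\ref{the:main}). The same algorithm handles costs and probabilities.

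\smallskip
$\bullet$ \ If there is no parameter and the constraints occur as $c$ plain thresholds, then $f(|\Phi|,w)\cdot(k+2)^{2c(w+1)}\cdot n$ arithmetic operations suffice, however the fixed points are nested (Theorem~\ref{the:simple}). Here an inclusion--exclusion identity moves all constraints to free variables.

\smallskip
$\bullet$ \ For bounded treewidth and unary bounds we obtain polynomial-time algorithms for counting stable models, for probabilistic inference under the well-founded semantics, and for counting minimal explanations under positive weight rules. Inclusion-minimal defensive alliances can be enumerated with polynomial delay for each fixed treewidth, which answers a question of Fernau, Mann, Meier, and Vollmer~\cite{FMMV}.

\smallskip
$\bullet$ \ Consider the Boolean combinations of recursion-free formulas with a given quantifier prefix and a given number of constraints. We determine for every such fragment whether it is polynomial or NP-hard for bounded treewidth and unary bounds (Theorem~\ref{the:prefix}). All polynomial fragments translate into our logic. Recursion becomes NP-hard if it may test constraints at quantified vertices (Theorem~\ref{the:remote}).

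\paragraph{Structure of the paper.}
Section~\ref{sect:background} fixes notation, and Section~\ref{sect:logic} presents the logic and the meta-theorem. The proof takes up Sections~\ref{sect:cut} and~\ref{sect:dp}. Section~\ref{sect:simple} gives the sharper bound for plain thresholds. Applications follow in Section~\ref{sect:applications} and the hardness results in Section~\ref{sect:hardness}. We discuss related work in Section~\ref{sect:discussion} and conclude in Section~\ref{sect:conclusion}.

\section{Background}
\label{sect:background}

\paragraph{Weighted graphs.}
A \emph{weighted graph} is a directed graph $G=(V,E)$, possibly with parallel arcs, together with labels on vertices and arcs, a weight function $\omega:E\to\mathbb N$, and a fixed number of \emph{bound functions} $b:V\to\mathbb N$. Its \emph{elements} are the members of $U=V\cup E$, and $n=|U|\geq 2$. The \emph{constraint-width} $k$ is the largest value of a bound function. Weights above $k+1$ are replaced by $k+1$. For $x\in U$ let $E_x$ be the set of arcs entering $x$, and for $F\subseteq U$ put
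\[
W(x,F)=\sum_{e\in F\cap E_x}\omega(e).
\]
If $x$ is an arc, then $E_x=\emptyset$ and we put $b(x)=0$. A \emph{comparison} is an expression $W(x,F)\bowtie b(x)$ with ${\bowtie}\in\{<,\leq,\geq,>\}$. The treewidth of $G$ is that of its underlying undirected graph. We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

\paragraph{Cuts and layouts.}
A \emph{cut} is a partition $(L,R)$ of $U$, where one side may be empty. A vertex is a \emph{boundary vertex} if one of its incident arcs lies on the other side. A \emph{layout} is a rooted binary tree whose leaves are the elements of $G$. A node $t$ defines the cut $(L_t,R_t)$, where $L_t$ is the set of leaves below $t$.

For fixed $w$, a tree decomposition of width $w$ can be found in linear time if one exists \cite{Bodlaender}. It yields a layout as follows. Attach each element as a new leaf, with a copy of the bag, to a node whose bag contains the element (for an arc: both of its ends). Make the tree binary by copying bags, delete subtrees without elements, and suppress nodes with one child. A boundary vertex of $(L_t,R_t)$ occurs in bags both inside and outside the subtree at $t$, hence in the bag of $t$. So every cut of this layout has at most $w+1$ boundary vertices.

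\paragraph{Monadic second-order logic.}
MSO formulas are evaluated over the universe $U$. They may use predicates for $V$, $E$, and the labels, and the relations ``arc $e$ leaves $v$'' and ``arc $e$ enters $v$''. They have no access to weights or bounds. Operations on tuples $\bar S$ of sets are componentwise.

Let a cut have the boundary vertices $v_1,\dots,v_h$. We denote by $G_L$ and $G_R$ the substructures induced by the two sides, expanded by unary predicates for $v_i$, for the arcs leaving $v_i$, and for the arcs entering $v_i$ ($1\leq i\leq h$). Then $G$ is definable without quantifiers in the disjoint union of $G_L$ and $G_R$. The Feferman--Vaught theorem for MSO \cite[Theorem~5.39]{CE} thus takes the following form.

\begin{fact}\label{fact:fv}
From $h$ and an MSO formula $\psi(x,\bar S)$ one can compute finitely many pairs $(\alpha_j,\beta_j)$ of MSO formulas such that, for every cut with $h$ boundary vertices, all $x\in L$, and all $\bar S$,
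\[
G\models\psi(x,\bar S)\iff
\text{for some $j$: }\ G_L\models\alpha_j(x,\bar S\cap L)\ \text{ and }\ G_R\models\beta_j(\bar S\cap R).
\]
The same holds with the sides exchanged, and for formulas without $x$.
\end{fact}

If $G$ has treewidth $w$, then $G_L$ and $G_R$ have treewidth at most $\max(w,2)$. So we can use the optimization version of Courcelle's Theorem on them \cite{ALS}.

\begin{fact}\label{fact:als}
Given an MSO formula $\alpha(F)$ and a structure of treewidth $w$ with $n$ weighted elements, one can decide whether some set $F$ satisfies $\alpha$ and find the least and the greatest weight of such a set. This takes $f(|\alpha|,w)\cdot n$ arithmetic operations for a computable function $f$.
\end{fact}

\paragraph{Programs with weight constraints.}
We follow \cite{NSS,PRSW}. A PWC $\Pi$ has a set $A$ of atoms, a set of constraints, and a set of rules. A constraint is a set of weighted literals with bounds $l\leq u$. It holds in $X\subseteq A$ if the total weight of its true literals lies between the bounds. A rule $r$ has a head constraint $H(r)$ and a set $B(r)$ of body constraints. The set $X$ is a model if every rule whose body holds in $X$ has a head that holds in $X$. A model $X$ is \emph{stable} if it is the least model of the reduct $\Pi^X$; this is spelled out in Example~\ref{ex:stable}.

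We view the incidence graph of $\Pi$ as a weighted graph. Its vertices are the atoms, constraints, and rules. Each literal gives an arc from its atom to its constraint, carrying its weight and labeled with its sign. Labeled arcs of weight~0 lead to each rule from its head and body constraints. The bound functions are $l$ and $u$, with value $0$ where no bound is given; a missing upper bound is recorded by a label. Treewidth and constraint-width of $\Pi$ refer to this graph.

\section{The Meta-Theorem}
\label{sect:logic}

We fix set variables $\bar X=X_1,\dots,X_s$ for the solution and one element variable $p$, the \emph{parameter}.

\begin{definition}\label{def:operator}
An \emph{operator} with arguments $\bar Y=Y_1,\dots,Y_m$, where $m\geq0$, is a formula $\gamma$ of one of the forms
\[
\psi,\qquad
\exists F\,\bigl(\psi\wedge W(x,F)\bowtie b(x)\bigr),\qquad
\forall F\,\bigl(\psi\vee W(x,F)\bowtie b(x)\bigr).
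\]
Here $\psi$ is an MSO formula in which the variables $\bar Y$ occur only positively, and the free variables of $\gamma$ are among $x,\bar Y,\bar X,p$. For given $\bar X$ and $p$, the operator defines the monotone map $\gamma(\bar Y)=\{x\in U: \gamma\text{ holds for }x\text{ and }\bar Y\}$.
\end{definition}

\begin{definition}\label{def:spec}
\emph{Terms} are generated by the grammar
\[
\tau\ ::=\ Z\ \mid\ \gamma(\tau,\dots,\tau)\ \mid\ \mu Z.\tau\ \mid\ \nu Z.\tau ,
\]
where $\gamma$ is an operator and $Z$ is a \emph{recursion variable}. An \emph{environment} $\eta$ assigns subsets of $U$ to the free recursion variables. For given $\bar X$ and $p$, the value $\sem{\tau}_\eta\subseteq U$ is defined as usual, with $\mu$ and $\nu$ denoting least and greatest fixed points. It is monotone in $\eta$. A \emph{specification} is an expression
\[
\Phi(\bar X)=\forall p\ \varphi(p,\bar X,\tau_1,\dots,\tau_m),
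\]
where $\varphi$ is any MSO formula and the $\tau_i$ are terms without free recursion variables. A \emph{solution} is a tuple $\bar X$ of subsets of $U$ that satisfies $\Phi$. The \emph{depth} of $\Phi$ is the nesting depth of $\mu$ and $\nu$.
\end{definition}

The following observations help in writing specifications.

\emph{Thresholds.} The formulas $W(x,Y)\geq b(x)$ and $W(x,U\setminus Y)\leq b(x)$, and their strict versions, are equivalent to operators of the second form. Take $F\subseteq Y$, respectively $U\setminus Y\subseteq F$, for $\psi$. We call them \emph{threshold operators}.

\emph{Duality.} The dual $\gamma^\partial(\bar Y)=U\setminus\gamma(U\setminus\bar Y)$ of an operator is an operator; dualizing exchanges the second and third form. By also exchanging $\mu$ and $\nu$ we obtain the dual $\tau^\partial$ of a term.

\emph{Definitions.} Specifications are closed under conjunction. We may add a solution variable $P$ and a conjunct $P(p)\leftrightarrow\varphi'(p,\bar X,\bar\tau)$ in which the right-hand side does not mention $P$. This leaves the number of solutions unchanged. The set $P$ can then be tested for emptiness, counted, or used in further definitions.

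\emph{Other constraints.} Global counts are local counts at an additional vertex that receives arcs from all others; this raises the treewidth by at most one. To require $W(v,X)\in\Lambda(v)$ for arbitrary lists $\Lambda(v)\subseteq\{0,\dots,k\}$, as in \cite{Szeider}, give $v$ the bound $k$ and a pendant arc of weight $k-j$ for each $j\in\Lambda(v)$. The solution must select exactly one of these arcs and meet the bound exactly.

\begin{example}\label{ex:stable}
Consider a PWC. Let $\Low(Y,N)$ be the set of constraints whose positive literals over $Y$ and negative literals over $N$ together reach the lower bound. Let $\Up$ be the set of constraints whose weight in $X$ does not exceed the upper bound. Both are terms with one threshold operator. The least model of $\Pi^X$ is
\begin{multline*}
\mu Z.\{a\in X:\ \text{some rule $r$ has $a$ as a positive literal of $H(r)$}\\
\text{and }B(r)\subseteq\Low(Z,A\setminus X)\cap\Up\}.
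\end{multline*}
The constraints that hold in $X$ form the set $\Low(X,A\setminus X)\cap\Up$. Hence the stable models are the solutions of one fixed specification, which does not use the parameter.
\end{example}

A tuple $\bar X$ gives each element $x$ a \emph{color} $\bar X(x)\in\{0,1\}^s$, its vector of memberships.

\begin{theorem}\label{the:main}
There is a computable function $f$ with the following property. Let $\Phi$ be a specification of depth $d$, and let $G$ be a weighted graph with $n$ elements, treewidth $w$, and constraint-width $k$. Then the solutions of $\Phi$ in $G$ can be counted in time
\[
(k+2)^{f(|\Phi|,w)}\cdot n^{d+O(1)}
\]
and enumerated with this delay. Given values $\val(x,i)$ in a commutative semiring for all elements $x$ and colors $i$, the same number of steps and semiring operations suffices to compute
\begin{equation}\label{eq:sum}
\sum_{\bar X\text{ a solution}}\ \prod_{x\in U}\val(x,\bar X(x)).
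\end{equation}
\end{theorem}

For fixed $\Phi$ and $w$ and unary bounds, the running time is polynomial. The sum~\eqref{eq:sum} yields optimal costs and probabilities, and these may be given in binary. In view of Example~\ref{ex:stable} and the hardness results of \cite{PRSW}, binary bounds cannot be allowed unless $\mathrm{P}=\mathrm{NP}$, and the exponent of $k$ must grow with $w$ unless $\mathrm{FPT}=\mathrm{W[1]}$.

\section{Fixed Points across a Cut}
\label{sect:cut}

The iteration of a nested fixed point may evaluate the same constraint many times, on different sets. Our first lemma says that one of these evaluations determines the result, and that its argument can be found without consulting the constraint.

For this lemma, the operator nodes of a term may carry arbitrary monotone maps. Fix an operator node $o$ in the syntax tree of a term $\tau$. Let $H_0,H_1$ be monotone maps of the arity of $o$ with $H_0(\bar Y)\subseteq H_1(\bar Y)$ for all $\bar Y$. For a monotone function $g$ from tuples of sets to $\{0,1\}$, let $\tau^g$ be the term obtained by placing the monotone map
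\[
\bar Y\mapsto H_{g(\bar Y)}(\bar Y)
\]
at $o$. In particular, $\tau^0$ and $\tau^1$ carry $H_0$ and $H_1$. We use the same notation for subterms containing $o$.

Given an environment $\eta$, walk from the root of $\tau$ down to $o$ and extend the environment on the way. At a subterm $\rho=\mu Z.\sigma$, assign to $Z$ the value of $\rho^0$ in the current environment. At a subterm $\rho=\nu Z.\sigma$, assign to $Z$ the value of $\rho^1$. The \emph{probe} $\pr(\tau,\eta)$ is the tuple of values of the arguments of $o$ in the final environment. It does not depend on $g$, and it is monotone in $\eta$ because values of terms are.

\begin{lemma}\label{lem:probe}
For every monotone $g$ and every $\eta$, we have $\sem{\tau^g}_\eta=\sem{\tau^\epsilon}_\eta$ with $\epsilon=g(\pr(\tau,\eta))$.
\end{lemma}

\begin{proof}
We use induction on $\tau$. If $o$ is the root, the claim is the definition of $\tau^g$. If the root is another operator node, apply the induction hypothesis to the one argument that contains $o$.

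Let $\tau=\mu Z.\sigma$. Write $J(S)$, $J_0(S)$, $J_1(S)$ for the values of $\sigma^g$, $\sigma^0$, $\sigma^1$ in the environment $\eta[Z\mapsto S]$, and put $h(S)=g(\pr(\sigma,\eta[Z\mapsto S]))$. The function $h$ is monotone, and the induction hypothesis gives $J(S)=J_{h(S)}(S)$. Since $J_0(S)\subseteq J(S)\subseteq J_1(S)$ for all $S$, the least fixed points of the three maps satisfy $S_0\subseteq S^*\subseteq S_1$. By the definition of the probe, $\epsilon=h(S_0)$.

If $\epsilon=0$, then $J(S_0)=J_0(S_0)=S_0$, and so $S^*=S_0$. If $\epsilon=1$, then $h(S^*)=1$ by monotonicity. Thus $J_1(S^*)=J(S^*)=S^*$, and so $S^*=S_1$. The case $\tau=\nu Z.\sigma$ is dual.
\end{proof}

We now fix $\Phi$ and $G$. We represent the parameter by a new set variable $X_0$: in $\varphi$ and in all operators, the MSO formula $\psi$ is replaced by $\exists p\,(X_0(p)\wedge\psi)$. This preserves positivity. Let $\Psi(X_0,\bar X)$ be the resulting version of $\varphi(p,\bar X,\tau_1,\dots,\tau_m)$. Then $\bar X$ is a solution if and only if $\Psi(\{p\},\bar X)$ holds for all $p\in U$. From now on, a \emph{coloring} of a set of elements is a map from that set to $\{0,1\}^{s+1}$, and we regard $\Psi$ as a property of colorings of $U$. A number is called \emph{bounded} if it is at most a computable function of $|\Phi|$ and $w$.

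\begin{lemma}\label{lem:signature}
There is a number $K=(k+2)^{e}$, with $e$ bounded, such that the following holds for every cut $(L,R)$ with at most $w+1$ boundary vertices. The colorings of $L$ and the colorings of $R$ can be given \emph{signatures} such that
\begin{enumerate}
\item the truth value of $\Psi(a\cup z)$ is determined by the signatures of the coloring $a$ of $L$ and the coloring $z$ of $R$;
\item at most $K$ signatures occur on each side;
\item the signature of a coloring can be computed in time $K\cdot n^{d+O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe how two players evaluate $\Psi(a\cup z)$. Both know $\Phi$, $G$, and the cut. The left player knows $a$, and the right player knows $z$. A set is \emph{distributed} if each player knows its intersection with his side.

A map $H(\bar Y)$ is \emph{separate} if the left player can compute $H(\bar Y)\cap L$ from $a$ and $\bar Y\cap L$, and the right player can compute $H(\bar Y)\cap R$ from $z$ and $\bar Y\cap R$. A \emph{message} is a list of bounded length over $\{0,\dots,k+1,\bot\}$. In an \emph{exchange}, each player sends one message to a referee, who knows neither coloring and announces one bit. A \emph{test} is a monotone Boolean function $g(\bar Y)$, possibly depending on $a$ and $z$, whose value on distributed arguments can be obtained in one exchange.

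\smallskip
\emph{Claim 1: For each operator $\gamma$ there are tests $g_1,\dots,g_N$, with $N$ bounded, and separate maps $\gamma_{\bar\epsilon}$ for $\bar\epsilon\in\{0,1\}^N$, such that $\gamma_{\bar\epsilon}(\bar Y)$ is monotone in $\bar\epsilon$ and in $\bar Y$, and}
\begin{equation}\label{eq:tests}
\gamma(\bar Y)=\gamma_{(g_1(\bar Y),\dots,g_N(\bar Y))}(\bar Y).
\end{equation}

The first form in Definition~\ref{def:operator} is the second with a comparison that is always true. The claim passes from $\gamma$ to its dual by complementing arguments, values, and bits. So let $\gamma=\exists F\,(\psi\wedge W(x,F)\bowtie b(x))$. We treat the elements $x\in L$. Those of $R$ are treated symmetrically and contribute their own tests.

Apply Fact~\ref{fact:fv} to $\psi$. We may assume that all $\alpha_j$ and $\beta_j$ are monotone in $\bar Y$. Indeed, replace $\alpha_j(\bar Y)$ by $\exists\bar Y'\subseteq\bar Y\ \alpha_j(\bar Y')$, and likewise $\beta_j$. If both new formulas hold, then $\psi$ holds for a tuple contained in $\bar Y$, and hence for $\bar Y$. So the equivalence in Fact~\ref{fact:fv} remains valid.

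Suppose that $x\in L$ is not a boundary vertex. Then $E_x\subseteq L$. Therefore $x\in\gamma(\bar Y)$ if and only if, for some $j$, both of the following hold, where we suppress the colorings:
\begin{align}
&\exists F\subseteq L\ \bigl(\alpha_j(x,F,\bar Y\cap L)\wedge W(x,F)\bowtie b(x)\bigr),\label{eq:left}\\
&\exists F\subseteq R\ \ \beta_j(F,\bar Y\cap R).\label{eq:right}
\end{align}
Condition~\eqref{eq:right} is monotone, independent of $x$, and known to the right player. We take it as the test $g_j$.

For each boundary vertex $v\in L$ we take the further test $g_v(\bar Y)=[v\in\gamma(\bar Y)]$. To evaluate it, the left player sends for each $j$ the best value of $W(v,F)$ over the sets $F\subseteq L$ satisfying $\alpha_j(v,F,\bar Y\cap L)$. The right player does the same for the sets $F\subseteq R$ satisfying $\beta_j(F,\bar Y\cap R)$. ``Best'' means greatest for $\geq,>$ and least for $\leq,<$. Values are capped at $k+1$, and $\bot$ is sent if no set exists. The referee checks whether, for some $j$, the sum of the two values satisfies the comparison. Capping does not affect the answer, since $b(v)\leq k$.

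Now let $\gamma_{\bar\epsilon}(\bar Y)$ contain a boundary vertex $v$ if and only if $\epsilon_v=1$. Let it contain any other $x\in L$ if and only if \eqref{eq:left} holds for some $j$ with $\epsilon_j=1$. These maps have the required properties, which proves Claim~1. By Fact~\ref{fact:als}, each player computes his messages and his part of $\gamma_{\bar\epsilon}(\bar Y)$ with a bounded multiple of $n^2$ arithmetic operations.

\smallskip
We write every operator node in the form~\eqref{eq:tests}. To \emph{freeze} a test at a node means to replace it there by a constant bit. Tests at different nodes are counted separately.

\smallskip
\emph{Claim 2: Let $\tau$ be a subterm of $\Psi$ in which all but at most $M$ tests are frozen. From a distributed environment $\eta$, the players can obtain $\sem{\tau}_\eta$ as a distributed set with at most $T(M)$ exchanges, where $T(0)=0$ and $T(M)=(|\Psi|+1)\,T(M-1)+1$.}

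If all tests are frozen, then all maps in $\tau$ are separate. The least and greatest fixed points of a product of two monotone maps are formed componentwise. So each player evaluates his part of $\tau$ alone, by plain iteration, applying at most $|\Psi|(n+1)^d$ maps.

Otherwise take the first unfrozen test $g$, say at node $o$. Let $H_0$ and $H_1$ be the maps at $o$ with $g$ frozen to $0$ and to $1$. By Claim~1 they are monotone and $H_0\subseteq H_1$, and $\tau=\tau^g$. The players first compute the probe. This takes one evaluation for each fixed point above $o$, in which $g$ is frozen, and one for each argument of $o$. These are at most $|\Psi|$ evaluations of terms with fewer than $M$ unfrozen tests. One exchange then gives $\epsilon=g(\pr(\tau,\eta))$. Finally the players evaluate $\tau^\epsilon$, which also has fewer than $M$ unfrozen tests. The result is correct by Lemma~\ref{lem:probe}. This proves Claim~2.

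\smallskip
Since $\Psi$ contains a bounded number of tests, the players obtain the values of $\tau_1,\dots,\tau_m$ with a bounded number of exchanges and of local evaluations. By Fact~\ref{fact:fv}, one more exchange decides $\Psi$. Let $T^*$ be the resulting bound on the number of exchanges.

Each message of a player depends only on his coloring and on the bits announced so far. Define the signature of a coloring as the table that lists, for every bit string of length less than $T^*$, the next message (if any) that the player would send had these bits been announced. This is well defined for all strings, since the player only ever evaluates his own part of fully frozen terms. The two signatures suffice to replay the whole conversation, which gives~(1). A signature consists of a bounded number of messages, which gives~(2). It is computed by a bounded number of local evaluations, which gives~(3).
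\end{proof}

\section{The Dynamic Programming Algorithm}
\label{sect:dp}

We now prove Theorem~\ref{the:main}. The bound on the left signatures gives a small deterministic tree automaton for $\Psi$. The usual subset construction for $\forall p$ would make this automaton exponentially large. We avoid it by using the bound on the right signatures as well.

Fix a layout whose cuts have at most $w+1$ boundary vertices, and assume $K\geq2^{s+1}$. Throughout, $t'$ and $t''$ denote the children of an inner node $t$.

\paragraph{States.}
We compute bottom-up a set $Q_t$ of at most $K$ colorings of $L_t$. At a leaf we take all colorings. At an inner node we form all unions $q'\cup q''$ with $q'\in Q_{t'}$ and $q''\in Q_{t''}$, and we keep one union for each signature with respect to $(L_t,R_t)$. Let $\delta_t(q',q'')\in Q_t$ be the kept union with the signature of $q'\cup q''$.

Every coloring $a$ of $L_t$ thus has a state $q_t(a)\in Q_t$. At a leaf it is $a$ itself, and otherwise $q_t(a'\cup a'')=\delta_t(q_{t'}(a'),q_{t''}(a''))$. We have
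\begin{equation}\label{eq:exchange}
\Psi(a\cup z)\iff\Psi(q_t(a)\cup z)\qquad\text{for all colorings $z$ of $R_t$.}
\end{equation}
To see this, use induction to replace first $a'$ and then $a''$ by its state, and then apply Lemma~\ref{lem:signature}(1).

\paragraph{Acceptance sets.}
For a coloring $z$ of $R_t$ put $S_t(z)=\{q\in Q_t:\Psi(q\cup z)\}$. Let $\mathcal S_t$ be the family of all these sets. The set $S_t(z)$ depends only on the signature of $z$, so $|\mathcal S_t|\leq K$.

We compute the families top-down. At the root, $R_t$ is empty, and the single set $S_{\mathrm{root}}$ is found by evaluating $\Psi$ on each state. For an inner node $t$, a set $S\subseteq Q_t$, and states $q'\in Q_{t'}$ and $q''\in Q_{t''}$, define
\[
S/q''=\{q\in Q_{t'}:\delta_t(q,q'')\in S\},\qquad
q'\backslash S=\{q\in Q_{t''}:\delta_t(q',q)\in S\}.
\]
A coloring of $R_{t'}$ is the union of a coloring $a''$ of $L_{t''}$ and a coloring $z$ of $R_t$. By~\eqref{eq:exchange} we may replace $a''$ by a state $q''$, and then $S_{t'}(q''\cup z)=S_t(z)/q''$ by Lemma~\ref{lem:signature}(1). Hence
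\[
\mathcal S_{t'}=\{S/q'':S\in\mathcal S_t,\ q''\in Q_{t''}\},
\]
and symmetrically for $\mathcal S_{t''}$.

\paragraph{Tables.}
A coloring $a$ is \emph{plain} if it puts no element into $X_0$. For a plain coloring $a$ and an element $p$ of its domain, $a^p$ arises from $a$ by putting $p$ into $X_0$. The value of a plain coloring is the product of the values of its elements. For $q\in Q_t$ and $S\in\mathcal S_t$, let $D_t(q,S)$ be the sum of the values of all plain colorings $a$ of $L_t$ such that
\[
q_t(a)=q\qquad\text{and}\qquad q_t(a^p)\in S\ \text{ for all }p\in L_t.
\]

\begin{lemma}\label{lem:recurrence}
At every inner node $t$,
\[
D_t(q,S)=\sum_{q',q'':\ \delta_t(q',q'')=q}D_{t'}(q',S/q'')\cdot D_{t''}(q'',q'\backslash S).
\]
\end{lemma}

\begin{proof}
A plain coloring $a=a'\cup a''$ determines the pair $q'=q_{t'}(a')$, $q''=q_{t''}(a'')$. For $p\in L_{t'}$ we have $a^p=(a')^p\cup a''$, so $q_t(a^p)\in S$ if and only if $q_{t'}((a')^p)\in S/q''$. For $p\in L_{t''}$ the condition is $q_{t''}((a'')^p)\in q'\backslash S$. Once $q'$ and $q''$ are fixed, the conditions on $a'$ and on $a''$ are therefore independent, and the sum factors.
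\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
At the leaves, the tables are read off from their definition. Lemma~\ref{lem:recurrence} gives all other tables. By~\eqref{eq:exchange}, a plain coloring $a$ of $U$ is a solution if and only if the state of $a^p$ at the root lies in $S_{\mathrm{root}}$ for all $p$. So \eqref{eq:sum} equals $\sum_q D_{\mathrm{root}}(q,S_{\mathrm{root}})$.

At each of the $O(n)$ nodes we compute at most $K^2$ signatures and perform $K^{O(1)}$ further operations. This gives the stated bound. For counting, all values are $1$ and the numbers have $O(sn)$ bits. For enumeration, we fix the colors of the elements one after another by backtracking. Evaluating~\eqref{eq:sum} in the Boolean semiring tells us whether a partial choice extends to a solution. Hence $O(2^sn)$ evaluations lead from one solution to the next.
\end{proof}

\section{Specifications without Parameter}
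\label{sect:simple}

A \emph{threshold specification} is a specification that does not use $p$ and in which every operator is an MSO formula or a threshold operator. Example~\ref{ex:stable} is of this kind. For such specifications the exponent of $k$ is linear in the treewidth.

\begin{theorem}\label{the:simple}
Let $\Phi$ be a threshold specification with $c$ occurrences of threshold operators. Over any commutative ring, the sum~\eqref{eq:sum} can be computed with $f(|\Phi|,w)\cdot(k+2)^{2c(w+1)}\cdot n$ arithmetic operations, for a computable function $f$.
\end{theorem}

\begin{proof}
For a node $o$ with threshold operator $\gamma_o$ and an element $x$, the \emph{gate} $g_{o,x}(Y)=[x\in\gamma_o(Y)]$ is a monotone function of $Y\cap E_x$. Call $x$ \emph{live} at $o$ if this gate is not identically $0$. We record liveness by new labels.

Fix $\bar X$, and allow the gates to be replaced by arbitrary monotone functions. Let one gate $g$ vary while all others are fixed. Apply Lemma~\ref{lem:probe}, where $H_0$ and $H_1$ arise by setting this gate to $0$ and to $1$. It shows that the truth value of $\Phi$ has the form
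\[
\Phi_0+(\Phi_1-\Phi_0)\cdot g(Y^*),
\]
with $\Phi_0,\Phi_1\in\{0,1\}$ and $Y^*$ independent of $g$. The truth value is thus an affine function of each single gate. By M\"obius inversion, a gate $g$ at $x$ satisfies
\[
g(Y)=\sum_{T\subseteq S\subseteq E_x}(-1)^{|S\setminus T|}\,g(T)\,[S\subseteq Y].
\]
If $x$ is live, the coefficients add up to $g(E_x)=1$. So $g$ is an affine combination of the monotone functions $[S\subseteq Y]$. We expand the live gates one at a time. As the sets $E_x$ are disjoint, we obtain
\begin{equation}\label{eq:signed}
[\Phi(\bar X)]=\sum_{\bar S,\bar T}\ [\Phi^*(\bar X,\bar S)]\ \prod_o\Bigl((-1)^{|S_o\setminus T_o|}\prod_{x\text{ live at }o}g_{o,x}(T_o)\Bigr).
\end{equation}
Here $T_o\subseteq S_o$ range over sets of arcs entering vertices that are live at $o$. The formula $\Phi^*$ arises from $\Phi$ by replacing each $\gamma_o$ by ``$x$ is live at $o$ and $S_o\cap E_x\subseteq Y$''. It contains no comparisons. Since least and greatest fixed points of MSO-definable monotone maps are MSO-definable, $\Phi^*$ is equivalent to an MSO formula.

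In~\eqref{eq:signed} all comparisons concern the free variables $T_o$, so the standard dynamic program for such constraints applies (cf.\ \cite{Szeider}). We run the deterministic tree automaton for $\Phi^*$ along the layout. For each $o$ and each boundary vertex $v$ we add a counter, capped at $k+1$, for the weight of the arcs of $E_v$ seen so far that lie in $T_o$ (or outside $T_o$, for an upper threshold). The gates at $v$ are checked as soon as $v$ and all its arcs have been seen. The signs are included in the values of the arcs. A node has $f(|\Phi|,w)(k+2)^{c(w+1)}$ states, and combining the states of two children at most squares this number.
\end{proof}

In particular, the number of stable models of a PWC is the difference of two numbers of solutions to MSO formulas with constraints on free variables only. The full meta-theorem cannot be obtained in this way.

\begin{proposition}\label{prop:strict}
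There is a specification $\Phi(X)$ that is not equivalent to $\exists\bar X'\,\Phi'(X,\bar X')$ for any threshold specification $\Phi'$.
\end{proposition}

\begin{proof}
Take a hub vertex with bound $k$ and $w-1$ address vertices. For each subset of the address vertices add $2k$ \emph{items}, each with arcs to this subset and an arc of weight $1$ to the hub. The graph has treewidth at most $w$. Let $\Phi$ say that, for every item $p$, exactly $k$ items with the same out-neighbors as $p$ belong to $X$.

Let $L$ consist of $k$ items of each class, together with their arcs. This cut has at most $w$ boundary vertices. For each vector $\bar m\in\{0,\dots,k\}^{2^{w-1}}$ choose a left part of $X$ with $m_i$ items of class $i$, and a right part with $k-m_i$ such items. Suppose that $\Phi'$ exists. Form the matrix that counts, for each left and right part, the extensions $\bar X'$ satisfying $\Phi'$. It is diagonal with nonzero diagonal, so its rank is $(k+1)^{2^{w-1}}$.

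Now expand its entries by~\eqref{eq:signed}, and apply Fact~\ref{fact:fv} to the MSO formula occurring there. Group the left halves of the summands by the truth values of the formulas $\alpha_j$ and by the capped counters at the boundary. Each group contributes a matrix of rank at most one. So the rank is at most $f(|\Phi'|,w)(k+2)^{cw}$. This is a contradiction if $2^{w-1}>cw$ and $k$ is large.
\end{proof}

\section{Applications}
\label{sect:applications}

\paragraph{Stable and well-founded models.}
Stable models were expressed in Example~\ref{ex:stable}. Call a PWC \emph{basic} if its heads are single atoms and its body constraints have only lower bounds. Given a set $X$ of additional facts, let $T_X(Y,N)$ consist of $X$ and the heads of all rules $r$ with $B(r)\subseteq\Low(Y,N)$. Put $\Gamma(J)=\mu Z.T_X(Z,U\setminus J)$. Following the alternating fixed-point construction \cite{VanGelder}, the atoms that are true in the \emph{well-founded model} form the least fixed point of $\Gamma\circ\Gamma$. Since $U\setminus\Gamma(J)=\nu N.T_X^\partial(N,J)$, this set is the value of the term
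\[
\mu J.\ \mu Z.\ T_X\bigl(Z,\ \nu N.\,T_X^\partial(N,J)\bigr).
\]

\paragraph{Abduction.}
Call a basic program \emph{positive} if it has no negative literals. The consequences of $X$ are then $\mathrm{Cn}(X)=\mu Z.T_X(Z,\emptyset)$. Given sets $\mathit{Hyp}$ and $\mathit{Obs}$ of atoms, an \emph{explanation} is a set $X\subseteq\mathit{Hyp}$ with $\mathit{Obs}\subseteq\mathrm{Cn}(X)$. As $\mathrm{Cn}$ is monotone, the subset-minimal explanations are the solutions of
\[
\forall p\ \bigl(X\subseteq\mathit{Hyp}\ \wedge\ \mathit{Obs}\subseteq\mathrm{Cn}(X)\ \wedge\ (p\in X\rightarrow \mathit{Obs}\not\subseteq\mathrm{Cn}(X\setminus\{p\}))\bigr).
\]
Theorem~\ref{the:main} now gives the following.

\begin{corollary}\label{cor:programs}
For programs of bounded treewidth with bounds in unary, the following tasks take polynomial time:
\begin{enumerate}
\item counting the stable models of a PWC, and finding one of least total cost for given costs of the atoms;
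\item computing the probability that an atom is true in the well-founded model of a basic program, if facts are added independently with given rational probabilities;
\item counting the subset-minimal explanations for a positive basic program, and deciding whether a given hypothesis belongs to one of them.
\end{enumerate}
The stable models in~(1) and the explanations in~(3) can be enumerated with polynomial delay.
\end{corollary}

\paragraph{Alliances and target sets.}
A \emph{defensive alliance} in an undirected graph is a nonempty set $S$ of vertices in which every $v\in S$ has at least $b(v)=\lfloor\deg(v)/2\rfloor$ neighbors. Finding a largest inclusion-minimal alliance is W[1]-hard for the parameter treewidth \cite{GM}. A polynomial algorithm for fixed treewidth is known for \emph{locally} minimal alliances, where only the deletion of single vertices is considered \cite{GMT}. Fernau et al.\ \cite{FMMV} ask whether the inclusion-minimal alliances can be enumerated with polynomial delay for each fixed treewidth or pathwidth.

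Given arbitrary thresholds $b(v)$, a \emph{target set} is a set of initially active vertices from which all vertices become active, where $v$ is activated once $b(v)$ of its neighbors are. Smallest target sets can be found in polynomial time for fixed treewidth \cite{BHLN}.

\begin{corollary}\label{cor:alliances}
In a graph with $n$ vertices, treewidth $w$, and maximum degree $\Delta$, the inclusion-minimal defensive alliances can be enumerated with delay $(\Delta+2)^{f(w)}n^{O(1)}$, for a computable function $f$. They can be counted, and a largest one can be found, within the same time. The same holds for inclusion-minimal target sets.
\end{corollary}

\begin{proof}
Replace each edge by two opposite arcs of weight $1$. The term
\[
\mathrm{Core}(S)=\nu Z.\{v\in S\cap V: v\text{ has at least $b(v)$ neighbors in }Z\}
\]
is the union of all alliances contained in $S$. Hence $X$ is a minimal alliance if and only if $\mathrm{Core}(X)=X\neq\emptyset$ and $\mathrm{Core}(X\setminus\{p\})=\emptyset$ for all $p\in X$. For target sets, cap the thresholds at $\Delta+1$. Then use the formula for explanations with $\mathit{Hyp}=\mathit{Obs}=V$, where $\mathrm{Cn}$ is the least fixed point of the activation rule.
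\end{proof}

\section{NP-Hardness}
\label{sect:hardness}

Our logic has a single parameter, a single comparison under the quantifier of an operator, and it makes this comparison at the element $x$ being defined. We show that each of these restrictions is needed. Without recursion we obtain a complete classification by quantifier prefix.

Let $\theta(e)$ be an MSO formula, possibly with further free variables. The \emph{weight atom} $\Ge[\theta]$ holds if $F=\{e:\theta(e)\}$ is a nonempty set of arcs that all enter the same vertex $v$, and $W(v,F)\geq b(v)$. A \emph{prefix} $\pi$ is a sequence of element and set quantifiers. For $c\geq1$, let $\mathcal L(\pi,c)$ consist of all Boolean combinations of formulas $\pi\,\beta$ with free set variables $\bar X$, where $\beta$ is built with $\wedge,\vee,\neg$ from MSO formulas and at most $c$ occurrences of weight atoms. We call $(\pi,c)$ \emph{tame} if
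\begin{itemize}
\item $\pi$ is empty or a single element quantifier, or
\item $c=1$ and $\pi$ consists of at most one element quantifier followed by a purely existential or purely universal block.
\end{itemize}

\begin{theorem}\label{the:prefix}
If $(\pi,c)$ is tame, then every formula of $\mathcal L(\pi,c)$ translates into a specification whose solutions correspond bijectively to its satisfying assignments. These can therefore be counted in polynomial time for bounded treewidth and unary bounds. Otherwise, $\mathcal L(\pi,c)$ contains a formula for which the existence of a satisfying assignment is NP-hard on graphs of treewidth at most~$6$ with unary weights and bounds.
\end{theorem}

\begin{proof}
\emph{Tame pairs.} Let $\mathrm{def}_\theta(x,F)$ be the MSO formula stating that $F=\{e:\theta(e)\}$ and $\emptyset\neq F\subseteq E_x$. We use the leading element variable of $\pi$ as the parameter $p$, adding a dummy one if there is none. It suffices to write the rest of the formula as $\varphi'(p,\bar X,\bar\tau)$. We can then define the set $P$ of all $p$ that satisfy it, and the whole formula becomes $P=U$ or $P\neq\emptyset$. Boolean combinations of such statements are MSO formulas.

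If no further quantifier follows, we use that $\Ge[\theta]$ holds if and only if the operator $\exists F\,(\mathrm{def}_\theta(x,F)\wedge W(x,F)\geq b(x))$ has a nonempty value. Otherwise $c=1$, and up to negation the rest is $\exists\bar z\,\beta$. As the weight atom occurs once, $\beta$ is equivalent to $\psi_0\vee(\psi_1\wedge\lambda)$, where $\psi_0,\psi_1$ are MSO formulas and $\lambda$ is $\Ge[\theta]$ or its negation. In the negated case we add the disjunct $\psi_1\wedge\neg\exists x\exists F\,\mathrm{def}_\theta(x,F)$ to $\psi_0$. Then $\exists\bar z\,\beta$ holds if and only if $\exists\bar z\,\psi_0$ holds or the operator
\[
\exists F\,\bigl(\exists\bar z\,(\psi_1\wedge\mathrm{def}_\theta(x,F))\wedge W(x,F)\bowtie b(x)\bigr)
\]
has a nonempty value. Here $\bowtie$ is $\geq$ or $<$ according to $\lambda$.

\smallskip
\emph{The other pairs.} We reduce from 3-SAT. Let a formula with $N$ variables and $M$ clauses be given. Number the literals $1,\dots,2N$ and put $B=2N+1$. For the $j$-th clause we create a \emph{row} of vertices $a_{j,1},\dots,a_{j,2N}$, with an arc between complementary literals, and a vertex $c_j$ that receives arcs from the literals of the clause in this row. These arcs have weight $0$. For $j<M$ we add two \emph{hubs} $h_j,h'_j$ with bound $B$. Each $a_{j,i}$ sends an arc of weight $i$ to $h_j$ and one of weight $B-i$ to $h'_j$. Each $a_{j+1,i}$ sends an arc of weight $B-i$ to $h_j$ and one of weight $i$ to $h'_j$. Labels distinguish all these kinds of vertices and arcs.

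\emph{Claim 1: The treewidth is at most $6$.} Go through the rows in order. For each complementary pair of row $j$, take the bag consisting of this pair, $c_j$, and the at most four hubs adjacent to the row. This is a path decomposition.

An MSO formula $\varphi_0(X)$ states that $X$ consists of one vertex from each complementary pair and that each $c_j$ has an in-neighbor in $X$. Call such an $X$ \emph{coherent} if it selects the same literals in all rows. The 3-SAT instance is satisfiable if and only if a coherent set exists. All rows select $N$ literals, so coherence is equivalent to
\begin{equation}\label{eq:coherent}
a_{j,i}\in X\ \Rightarrow\ a_{j+1,i}\in X\qquad\text{for all $i$ and all $j<M$.}
\end{equation}

\emph{Claim 2: Condition~\eqref{eq:coherent} can be expressed with two weight atoms under each of the prefixes $\forall p\forall q$, $\forall p\exists q$, $\forall S$. It can be expressed with one weight atom under each of $\forall p\forall q\exists r$, $\forall p\exists q\forall r$, $\forall S\exists r$.}

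Let the MSO formula $\mathrm{next}(p,q)$ say that $p$ lies in some row $j$ and $q$ in row $j+1$. Let $\Theta$ and $\Theta'$ be the weight atoms for the two arcs from $\{p,q\}$ to $h_j$ and to $h'_j$. For $p=a_{j,i}$ and $q=a_{j+1,i'}$ they state $i\geq i'$ and $i\leq i'$. Hence each of the following formulas expresses~\eqref{eq:coherent}:
\begin{align*}
&\forall p\,\forall q\ \bigl(\mathrm{next}(p,q)\wedge p\in X\wedge q\notin X\ \rightarrow\ \neg(\Theta\wedge\Theta')\bigr),\\
&\forall p\,\exists q\ \bigl(p\in X\wedge\exists y\,\mathrm{next}(p,y)\ \rightarrow\ \mathrm{next}(p,q)\wedge q\in X\wedge\Theta\wedge\Theta'\bigr).
\end{align*}
In the first one we may quantify over $S=\{p,q\}$ instead, since $p$ and $q$ are definable from $S$. Finally, $\Theta\wedge\Theta'$ is equivalent to $\forall r\,\Theta''(r)$, where the single weight atom $\Theta''(r)$ refers to $h_j$ if $r$ is a vertex and to $h'_j$ if $r$ is an arc. Moving this quantifier to the prefix gives the other three formulas.

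\emph{Claim 3: If $(\pi,c)$ is not tame, then $\mathcal L(\pi,c)$ expresses coherence.} Unused quantifiers do no harm, and a set quantifier can play the role of an element quantifier. As $\mathcal L(\pi,c)$ is closed under negation, we may also exchange $\exists$ and $\forall$ throughout $\pi$. So assume that $\pi$ starts with $\forall$. If $c\geq2$, then $\pi$ is a single set quantifier or has at least two quantifiers, and one of the first three prefixes applies. Let $c=1$. If $\pi$ starts with a set quantifier, then an existential quantifier occurs later, and we use $\forall S\exists r$. Otherwise both kinds of quantifier occur after the first one, and we use $\forall p\forall q\exists r$ or $\forall p\exists q\forall r$. The conjunction with $\varphi_0$ is the required formula.
\end{proof}

So two parameters, or two comparisons under one set quantifier, already cause NP-hardness. For the third restriction, call a formula
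\[
\exists v\,\exists F\,\bigl(\psi(x,v,F,\bar Y,\bar X)\wedge W(v,F)\geq b(v)\bigr)
\]
with $\psi$ positive in $\bar Y$ a \emph{remote operator}. Outside recursion, its value can be defined in our logic by letting the parameter play the role of $x$. Inside recursion it is too powerful.

\begin{theorem}\label{the:remote}
There are an MSO formula $\varphi$ and a remote operator $\gamma$ such that deciding whether some $X$ satisfies $\varphi(X,\mu Z.\gamma(Z))$ is NP-hard on graphs of treewidth at most~$6$ with unary weights and bounds.
\end{theorem}

\begin{proof}
We keep the rows, the clause vertices, and $\varphi_0$ from the previous proof. Between rows $j$ and $j+1$ we now place a single hub $h_j$ with bound $4N$. Both $a_{j,i}$ and $a_{j+1,i}$ send three labeled arcs to $h_j$: a \emph{token} of weight $1$, an \emph{early} arc of weight $4N-(2i-2)$, and a \emph{late} arc of weight $4N-(2i-1)$. We say that the two tokens have index $i$. The token from $a_{j,i}$ is \emph{eager} if $a_{j,i}\notin X$, and the token from $a_{j+1,i}$ is eager if $a_{j+1,i}\in X$. Thus~\eqref{eq:coherent} says that every hub has an eager token of every index.

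Let $\psi$ state that $x$ is a token entering $v$, and that $F$ consists of tokens from $Y$ and one further arc parallel to $x$. This is the early arc if $x$ is eager, and the late arc otherwise. A token of index $i$ then belongs to $\gamma(Y)$ if and only if $Y$ contains at least $2i-2$ tokens of its hub (if it is eager) or at least $2i-1$ of them (if it is not).

If $X$ is coherent, then $\mu Z.\gamma(Z)$ contains all tokens, by induction on the index. The $2i-2$ tokens of smaller index bring in an eager token of index $i$, and this brings in the other one. Now suppose that $h_j$ has no eager token of index $i$. Remove from the set of all tokens those of index at least $i$ at $h_j$. The remaining set has $2i-2$ tokens at $h_j$ and is therefore closed under $\gamma$. So the least fixed point misses a token. We let $\varphi$ say that $\varphi_0(X)$ holds and that the fixed point contains all tokens.
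\end{proof}

\section{Discussion}
\label{sect:discussion}

Szeider's meta-theorem \cite{Szeider} and its extension by global constraints due to Knop et al.\ \cite{KKMT} constrain free variables only. The closest result on quantified sets is by Dreier, Ganian, and Hamm \cite{DGH}. They allow one weight term on the variables of a universal block, and they prove NP-hardness for two. The single comparison in Definition~\ref{def:operator} follows this idea. The cases of Theorem~\ref{the:prefix} that begin with a set quantifier are accordingly close to their results and to the hardness result in \cite{Szeider}. Their logic has no fixed points. On the other hand, they cover clique-width and give approximation schemes, which we do not. Storing one optimum for each Feferman--Vaught pair is also the basis of Gima's logic with optimality predicates \cite{Gima}. What Theorem~\ref{the:main} adds is recursion through the constraints, the parameter on which the recursion may depend, and the counting of solutions in this setting.

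Several of our tools have precedents. Lemma~\ref{lem:probe} is a relative of memoryless determinacy for parity games \cite{EJ} and of Gauss elimination for Boolean equation systems \cite{Mader}. Identity~\eqref{eq:signed} can be read as a signed version, for nested fixed points, of the live-edge description of threshold processes \cite{KKT}. Tables indexed by a class of inside and a class of outside behavior are used for boolean-width \cite{BTV}. Grohe and Schweikardt \cite{GS} restrict numerical comparisons to one free variable in first-order logic with counting. Testing equality by two complementary thresholds is a standard device in hardness proofs for treewidth; see \cite{BHLN}.

The function $f$ produced by our proofs is non-elementary, as in Courcelle's Theorem. For the consistency problem itself, the algorithm of Pichler et al.\ \cite{PRSW} has a far better dependence on the treewidth. Our applications also leave out disjunctive programs with weight rules, whose reducts need not have least models. Fichte et al.\ \cite{FHMW} solve these in linear time when both the treewidth and the weights are bounded.

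\section{Conclusion}
\label{sect:conclusion}

For bounded treewidth and unary bounds, weight constraints remain tractable inside nested monotone fixed points, even if the fixed points depend on one quantified element. This extends the tractability of stable models to counting, enumeration, probabilities, and minimality for monotone conditions. Without recursion, every Boolean-closed prefix fragment either translates into our logic or is NP-hard.

Two questions remain. Proposition~\ref{prop:strict} shows that the parameter can force ranks across a cut whose exponent is exponential in the treewidth, and we do not know whether this happens for minimal explanations or minimal alliances. It would also be useful to extend the prefix classification to operators inside recursion.

\end{document}
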